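# Density Evolution and Exactness of Turbo Decoding for Arbitrary Constituent Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*— The analysis of turbo and low-density parity-check (LDPC) decoding has relied on the decoding graph being locally a tree. We show that a random interleaver alone is enough. For arbitrary binary linear constituent codes, which may be dense and have unbounded memory, and for every binary-input memoryless symmetric channel, the turbo decoder follows density evolution once its messages are randomly softened by an arbitrarily small amount. The exact posterior marginals are an asymptotic equilibrium of turbo decoding, except at phase transitions. If the approximate fixed points of density evolution all have the same entropy, the soft outputs of the decoder converge to the exact marginals. The proofs rest on a rigidity property of the m-projection: a generic posterior distribution keeps its marginals under every reweighting of subexponential size.**

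***Index Terms*— belief propagation, density evolution, information geometry, random interleaver, turbo codes.**

## I. Introduction

Turbo codes [1] and LDPC codes [2] are decoded by dividing the code into constituents, decoding each exactly, and exchanging bitwise estimates. Following Richardson [3], Ikeda, Tanaka, and Amari [4] described this procedure in terms of information geometry. Their description allows arbitrary constituents. Each constituent decoder is an m-projection, an equilibrium is characterized by an e-condition and an m-condition, and the goal is maximization of the posterior marginals (MPM). They estimated the gap between an equilibrium and the true marginals by a formal second-order expansion. This leaves open why the method should work for general, strongly interacting constituents.

Rigorous answers have so far used locality. Density evolution was proved for LDPC codes in [5], and for turbo codes with fixed convolutional constituents by restricting each decoder to a window [6, Ch. 6]. The underlying independence assumption is used much more widely, in extrinsic information transfer charts [7] and in statistical physics [8]. On sparse random graphs, the true marginals approximately satisfy the belief propagation equations under decorrelation conditions [9], [10], and the soft outputs are known to be exact in certain noise ranges [11], [12].

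Nonlocal updates have been analyzed for approximate message passing [13], [14]. There the mixing is done by a dense random matrix, and the updates must satisfy a Lipschitz, stability, or structural hypothesis. An interleaver does no averaging, and the exact decoder of a long code has no dimension-free Lipschitz constant.

In this article we remove locality. Each constituent is any list of $O(N)$ parities of the $N$ information bits. We prove that density evolution is exact (Theorem 1), that the true marginals are an asymptotic equilibrium (Theorem 2), and that the decoding error is bounded by the spread in entropy of the fixed points of density evolution (Theorem 3). To our knowledge, none of these statements was known for general constituents.

Several tools come from elsewhere. Revealing random bits to control correlations is from [9], and we use Marton's coupling [15] repeatedly. Our rigidity property resembles the blowing-up properties of ergodic theory [16]. Section V is a counterpart of Bolthausen's conditioning method [17], with a count of colored matchings as in [18]. Section VI is an adaptive interpolation [19], carried out on a single received word. Its comparison of two nearby noise levels was suggested by the theory of backward characteristics [20].

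Section II gives the definitions and Section III the preliminaries. Rigidity is proved in Section IV. Sections V, VI, and VII treat the dynamics, the equilibrium, and the decoding error. Section VIII concludes.

## II. Definitions of Codes and Decoders

### A. Encoding

Let $x$ be uniform on $\{-1,+1\}^N$. A *linear observation of size $L$* is obtained by sending $L$ monomials $\chi_b(x)=\prod_{i\in\mathcal L_b}x_i$ through independent binary-input memoryless symmetric (BMS) channels. The monomials and channels are arbitrary, and noiseless channels are allowed.

Fix $K$, $\lambda\ge1$, and a BMS channel $W_0$ of positive capacity. Constituent $0$ sends each $x_i$ through $W_0$, giving $y_0$. For $r=1,\dots,K$, constituent $r$ gives a linear observation $y_r$, of size at most $\lambda N$, of the word that has $x_i$ in position $\pi_r(i)$. The interleavers $\pi_r$ are independent uniform permutations known to the receiver.

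Turbo codes have $K=2$. A constituent defined by parity checks is described by its noiseless syndrome, so Gallager's ensemble and its generalizations are included. The posterior distribution is

$$q(x)=C\exp\big(c_0(x)+c_1(x)+\dots+c_K(x)\big),$$

where $c_r$ is the log-likelihood of $y_r$ and may equal $-\infty$. The mean of $q$ is denoted by $\eta_{MPM}$.

### B. Decoding

We represent a message by a *soft bit*, the mean $u\in[-1,1]$ of a bit. Adding log-likelihood ratios corresponds to $u\oplus v=(u+v)/(1+uv)$. For a vector $z$ of soft bits, let

$$p_r(x;z)\propto e^{c_r(x)}\prod_i(1+z_ix_i).$$

Its mean $\eta_r(z)$ specifies its m-projection to the product distributions. The extrinsic output $e_r(z)_i$ is the mean of $x_i$ when $z_i$ is replaced by $0$, so that $\eta_r(z)=e_r(z)\oplus z$. The vector $e_0$ does not depend on $z$. An *equilibrium* is a solution of

$$z_r=\bigoplus_{s\ne r}e_s(z_s),\qquad r=1,\dots,K,\tag{1}$$

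where $s$ ranges over $0,\dots,K$. This is equivalent to the e- and m-conditions of [4].

**Turbo decoding (softened)**

1. Draw $\kappa$ uniformly from $(0,\kappa_0)$, where $0<\kappa_0<1/2$. Set $e_r^0=0$ for $r\ge1$, and $e_0^t=e_0$ for all $t$.
2. For $r\ge1$ compute
$$z^t_{r,i}=g^t_{r,i}\bigoplus_{s\ne r}e^t_{s,i},\qquad e_r^{t+1}=e_r(z_r^t).$$
The factors $g^t_{r,i}$ are independent. Each is $0$ with probability $\kappa$. Otherwise it is $\pm(1-2\kappa)$, with the minus sign having probability $\kappa$.
3. The soft output after $t$ iterations is $\hat\eta^t=\bigoplus_se_s^t$.

The usual decoder has $g=1$. Softening keeps the log-likelihood ratios bounded, and $\kappa_0$ may be arbitrarily small.

### C. Density Evolution

A law on $[-1,1]$ is *symmetric* if it is the law of $xu$, where $u$ is the soft output of a BMS channel with uniform input $x$. Let $\nu_0$ be the law of $W_0$. The operation $\oplus$ acts on laws through independent samples, and $G_\kappa$ denotes multiplication by an independent factor $g$.

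Suppose the $x_iz_i$ are i.i.d. with symmetric law $\mu$, independently of $(x,y_r,\pi_r)$. Let $\Phi_r\mu$ be the law of $x_Je_r(z)_J$ for a uniform index $J$. In particular $\Phi_0\mu=\nu_0$. Density evolution is the recursion

$$\mu_r^t=G_\kappa\bigoplus_{s\ne r}\nu_s^t,\qquad \nu_r^{t+1}=\Phi_r\mu_r^t,\tag{2}$$

with $\nu_0^t=\nu_0$ and $\nu_r^0=\delta_0$ for $r\ge1$. Each map $\Phi_r$ involves one constituent only, and need not converge as $N\to\infty$. All three operations preserve symmetry and the order of channel degradation [6, Ch. 4]. Hence the laws in (2) improve with $t$ and degrade with $\kappa$.

## III. Preliminaries

Logarithms are natural, $H_2$ is the binary entropy function, $D[\cdot\,;\cdot]$ is the Kullback–Leibler divergence, and $d$ is the Wasserstein distance with $\ell^1$ cost. Put $\psi(u)=H_2((1+u)/2)$ and $h(\nu)=\int\psi\,d\nu$.

For a random word $X$ of length $n$ and an observation $O$, put $h(O)=n^{-1}\sum_jH(X_j|O)$. Let $h_{MPM}$ be this quantity for $x$ and the received data. The *pins* $P_\gamma$ reveal each bit independently with probability $\gamma$.

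*Lemma 1:* Let $O^+$ refine $O$, and let the positions of the pins be independent of $(X,O^+)$. Then

$$\gamma\,h(O,P_\gamma)\le n^{-1}I(X;P_\gamma|O)\le\gamma\,h(O),\tag{3}$$

$$h(O^+)\ge h(O,P_\gamma)-I(X;O^+|O)/(\gamma n),\tag{4}$$

$$n^{-1}E\|E[X|O^+]-E[X|O]\|^2\le2\big(h(O)-h(O^+)\big).\tag{5}$$

*Proof:* By the chain rule, $I(X;P_\gamma|O)=\gamma\sum_jH(X_j|O,\text{pins before }j)$, which gives (3). Next,
$$I(X;P_\gamma|O)-I(X;P_\gamma|O^+)=I(O^+;P_\gamma|O)\le I(X;O^+|O),$$
and (4) follows from (3). Inequality (5) is Pinsker's inequality for each bit. ∎

*Lemma 2 (Marton [15]):* If $Q$ is a product of $n$ probability measures, then any $P$ can be coupled to $Q$ with expected Hamming distance at most $\sqrt{nD[P;Q]/2}$.

In particular, two events whose probabilities are bounded below contain points at distance $O(\sqrt n)$. The lemma also applies to uniform permutations, with an extra factor of $3$. Indeed, a uniform permutation is a product of independent transpositions $(i\ J_i)$ with $J_i$ uniform on $\{1,\dots,i\}$, and changing one $J_i$ changes at most three values.

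*Lemma 3:* For every $\lambda,\epsilon>0$ there is $c>0$ such that, for large $N$, every linear observation $O$ of size at most $\lambda N$ satisfies
$$\Pr\big(|-\ln \Pr(x|O)-H(x|O)|>\epsilon N\big)\le e^{-cN}.$$

The proof is in Appendix I. Pins and memoryless a priori messages are themselves linear observations.

Finally, if $u$ is a conditional mean of a bit $x$, then

$$\Pr(xu\le-1+b)\le b/2.\tag{6}$$

The operation $\oplus$ is continuous wherever no argument equals $-1$. Therefore, if its arguments have the tail bound (6), perturbations that are small in probability change the result by an amount that is uniformly small in probability. We call this *continuity of $\oplus$*.

## IV. Rigidity of the m-Projection

### A. Regular Observations

Consider a sequence, indexed by $N$, of linear observations $y$ of size $O(N)$ and symmetric laws $\mu$ with $\int u^2d\mu\ge v>0$. Independently for each $j$, let $x_jz_j$ have law $\mu$ with probability $\tau$, and let $z_j=0$ otherwise. Write

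$$O(\tau)=(y,z),\qquad h^e(\tau)=N^{-1}\sum_jH(x_j|y,z_{-j}).$$

The sequence is *regular at* $\tau\in(0,1)$ if

$$\lim_{b\to0}\limsup_{N\to\infty}\,[h^e(\tau-b)-h^e(\tau+b)]=0.$$

Since $h^e$ is monotone, Helly's theorem gives a subsequence that is regular at all but countably many $\tau$.

Given $x_j$, the message $z_j$ is independent of everything else. Conditioning on it can thus only reduce the information that another observation gives about $x_j$. Consequently, the decrease of $h$ under a refinement is at most the corresponding decrease of $h^e$, as long as $z_j$ itself is kept unchanged.

### B. Rigidity

*Proposition 1:* Let $O=O(\tau)$ be regular at $\tau$, let $p$ be the posterior distribution, and let $\eta(\cdot)$ denote the mean. For every $\epsilon>0$ there is $c>0$ such that, for large $N$,

$$E\sup_{p'\le e^{cN}p}N^{-1}\|\eta(p')-\eta(p)\|^2\le\epsilon,$$

where $p'$ ranges over probability distributions on $\{-1,+1\}^N$.

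*Proof:* Choose a maximizing $p'$ as a measurable function of $O$. Let $P$ be the original law of $(x,O)$. Let $\tilde P$ be the law under which $O$ has the same distribution and $x$ is drawn from $p'$. Then $\tilde P\le e^{cN}P$. A tilde marks quantities computed under $\tilde P$.

*1) A few pins change little under $P$.* Let $\phi(e)$ be the information that the channel $\mu$ gives about a bit of mean $e$. Then
$$\phi''(e)=-\int \frac{u^2}{1-u^2e^2}\,d\mu(u)\le-v.$$
With $e_j^\gamma=E[x_j|y,z_{-j},P_\gamma]$, we have
$$-\partial_\tau H(x|O(\tau),P_\gamma)=\sum_jE\phi(e_j^\gamma).$$
The pins lower the entropy by at most $\gamma N$. Integrate over $[\tau,\tau+b]$, with and without pins, and use strong concavity. At some $\tau'$ in this interval,
$$N^{-1}\sum_jE(e_j^\gamma-e_j^0)^2\le2\gamma/(bv).$$
The extrinsic entropy with pins at $\tau$ is at least its value at $\tau'$. It is therefore at least $h^e(\tau+b)$, minus a term that vanishes with $\gamma/b$. By regularity,

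$$\lim_{\gamma\to0}\limsup_N\,[h(O)-h(O,P_\gamma)]=0.\tag{7}$$

*2) The bits are no better known under $\tilde P$.* Let $S$ be the pinned set. The nonnegative variable $-\ln p(x_S)$ equals $\ln\Pr(x|O,P_\gamma)-\ln\Pr(x|O)$. By Lemma 3, it is at least $I(x;P_\gamma|O)-\gamma^2N$ outside an event of exponentially small $P$-probability. If $c$ is small enough, this event also has vanishing $\tilde P$-probability. Since $-\ln p'(x_S)\ge-\ln p(x_S)-cN$, applying (3) under both laws gives

$$\tilde h(O)\ge h(O,P_\gamma)-\gamma-c/\gamma-o(1).\tag{8}$$

*3) The two laws agree when a few inputs are withheld.* Give the positions independent uniform marks $U_j\in[0,1]$, and let $O_j=(y,U,(z_l)_{U_l<U_j})$. The chain rule gives
$$\sum_j\tilde E\,D\big[\tilde P(z_j|x,O_j);P(z_j|x_j)\big]\le D[\tilde P;P]\le cN.$$
From now on take $j$ uniform and condition on $U_j>1-b$. The two conditional laws in this sum are then at mean total variation distance at most $a=\sqrt{c/b}$.

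Under $P$ we have $E[z_j|x_j]=v'x_j$, where $v'=\tau\int u^2d\mu\ge\tau v$. The pair $(z_j,O_j)$ has the same law under $P$ and $\tilde P$. Hence
$$v'E[x_j|O_j]=E[z_j|O_j]=\tilde E[z_j|O_j]=v'\tilde E[x_j|O_j]+\text{error},$$
and the error has mean absolute value at most $2a$. The two laws of $(x_j,z_j,O_j)$ are therefore within $O(a)$ in total variation. In particular, the means $m_j=E[x_j|O_j,z_j]$ and $\tilde m_j=\tilde E[x_j|O_j,z_j]$ satisfy $E|m_j-\tilde m_j|=O(a)$.

*4) Conclusion.* The observation $O_j$ contains every $z_l$ with $U_l\le1-b$, so
$$E\psi(m_j)\le h(O)+h^e(\tau-b)-h^e(\tau).$$
Choose $b$ and $\gamma$ small, and then $c$ small. By Pinsker's inequality under $P$, $m_j$ is close to $\eta(p)_j$. By step 3, $E\psi(\tilde m_j)$ is close to $h(O)$. By (7) and (8), it therefore exceeds $\tilde h(O)$ by little. By Pinsker's inequality under $\tilde P$, $\tilde m_j$ is close to $\eta(p')_j$. Since $m_j$ is close to $\tilde m_j$, the claim follows. ∎

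### C. Continuity and Concentration

By linearity and channel symmetry, we may take $x=(1,\dots,1)$. The soft channel outputs are then independent.

*Proposition 2:* Regular sequences have the following properties.

(a) Suppose $|z_j|\le\vartheta$ for a fixed $\vartheta<1$. For every $\epsilon>0$ there is $c>0$ such that, for large $N$, the extrinsic outputs satisfy
$$E\sup\big\{N^{-1}\|e(z')-e(z)\|_1:\ \|z'\|_\infty\le\vartheta,\ \|z'-z\|_1\le cN\big\}\le\epsilon.$$

(b) Suppose finitely many regular observations are generated by $O(N)$ independent variables, each affecting $O(1)$ outputs. Let $f=N^{-1}\sum_jf_j$, where $f_j$ depends on variables attached to position $j$ and on the posterior means of $x_j$. If the $f_j$ are uniformly bounded and equicontinuous in these means, then $f-Ef\to0$ in probability.

*Proof:* In (a), replacing $z$ by $z'$ multiplies the posterior by at most $e^{O(cN)}$. Moreover $e=\eta\oplus(-z)$ is Lipschitz for $|z|\le\vartheta$. Apply Proposition 1.

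For (b), let $B$ be a set of outputs. The posterior probability of the true values of the monomials in $B$ is below $e^{-N^{3/4}}$ with probability at most $2^{|B|}e^{-N^{3/4}}$. With probability tending to one, this happens for no $B$ of size at most $N^{2/3}$. On an event of probability tending to one, Proposition 1 then shows that conditioning on the true values in any such $B$ moves the posterior mean by $o(N)$ in $\ell^1$.

Two points of this event at distance $O(\sqrt N)$ have the same posterior after conditioning on the monomials whose outputs differ. Their values of $f$ thus differ by $o(1)$. Concentration follows from the consequence of Lemma 2 noted above. ∎

## V. Dynamics of Turbo Decoding

We first run the constituent decoders separately, on independent inputs. We then find interleavers that join these runs, and show that they are almost uniform.

### A. Decoupled Decoders

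Fix a number $\ell$ of iterations and any sequence of constituents. Pass to a subsequence on which the monotone functions $\kappa\mapsto h(\nu_r^t)$ converge, and let $\kappa$ be a continuity point of all the limits. Only countably many $\kappa$ are excluded.

Changing only the last erasure probability changes $h(\nu_r^{t+1})$ by no more than changing $\kappa$ throughout. Thus constituent $r$ with input law $\mu_r^t$ is regular at $\tau=1-\kappa$.

To prove convergence at this $\kappa$, we may also assume that the $\nu_r^t$ converge weakly. Let $Q$ quantize $[-1,1]$ into finitely many intervals of length at most $\rho$, whose interior endpoints are not atoms of the limits.

Take $x=(1,\dots,1)$, and give constituent $0$ an interleaver too, which changes nothing. A position in a constituent is a *socket*. The sockets $\pi_0(i),\dots,\pi_K(i)$ form *link* $i$.

Each socket $j$ of constituent $r$ receives a *color* $C_j=(C^t_{j,s})$, an array of quantization cells with rows $s=0,\dots,K$ and columns $t=0,\dots,\ell$.

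- The *foreign* rows $s\ne r$ are drawn from laws $\Omega_s$. They are independent of each other, of the foreign rows at other sockets, and of the channel noise and softening factors.
- Using an independent seed, draw $u^t_{j,s}$ from $\nu_s^t$ conditioned on the cell $C^t_{j,s}$. Put $\bar z^t_{r,j}=g^t_{r,j}\bigoplus_{s\ne r}u^t_{j,s}$ and $\bar e_r^{t+1}=e_r(\bar z_r^t)$. Start from $\bar e_r^0=e_r^0$, and keep $\bar e_0^t=e_0$.
- The *own* row is $C^t_{j,r}=Q(\bar e^t_{r,j})$. The law $\Omega_r$ is defined as the law of the own row at a uniform socket.

This is not circular, since the entries of $\Omega_r$ up to time $t+1$ involve the other laws only up to time $t$. By induction, the time-$t$ marginal of $\Omega_s$ is the quantization of $\nu_s^t$. Hence $\bar z_r^t$ is exactly i.i.d. with law $\mu_r^t$ and is independent of the channel noise.

An extrinsic output does not depend on the input at its own socket. The expected empirical law of the colors is therefore $\Omega=\bigotimes_s\Omega_s$ in every constituent. By Proposition 2(b), with the cell indicators approximated by continuous functions, each empirical law is within $o(1)$ of $\Omega$ in probability.

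### B. Construction of the Interleavers

Let $n_c$ be the smallest number of sockets of color $c$ in any constituent. Then $n_*=N-\sum_cn_c$ is $o(N)$ in probability. Choose $\bar\pi=(\bar\pi_0,\dots,\bar\pi_K)$ uniformly among the interleavers having $n_c$ monochromatic links of each color $c$. There are at least $N!\,(n_*!\prod_cn_c!)^K$ choices.

Let $V$ collect the channel noise, softening factors, and seeds. The entropy bound for multinomial coefficients gives
$$H(\bar\pi|C,V)\ge(K+1)\ln N!-KNH(\Omega)-o(N).$$
The foreign rows are independent of $V$, so
$$H(C|V)\ge N\sum_r\sum_{s\ne r}H(\Omega_s)=KNH(\Omega).$$

Given $\bar\pi$, $V$, and the locations and colors of the $n_*$ exceptional links, all colors can be reconstructed in order of time. Own entries at time $t$ give the foreign entries at time $t$ on monochromatic links, and these give the own entries at time $t+1$. Thus $H(C|\bar\pi,V)=o(N)$, and

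$$H(\bar\pi|V)=H(\bar\pi|C,V)+H(C|V)-H(C|\bar\pi,V)\ge(K+1)\ln N!-o(N).$$

By Lemma 2, there are exactly uniform interleavers $\pi$, independent of $V$, that agree with $\bar\pi$ on all but $o(N)$ links in expectation.

### C. Comparison with the Real Decoder

Run the real decoder with $\pi$ and with the noise and softening factors in $V$. We claim that
$$\lim_{\rho\to0}\limsup_NN^{-1}E\|e_r^t-\bar e_r^t\|_1=0,\qquad t\le\ell.$$

This is clear at $t=0$. On a monochromatic link common to $\pi$ and $\bar\pi$, each $u^t_{j,s}$ is within $\rho$ of the output $\bar e_s^t$ at the partner socket. The induction hypothesis and continuity of $\oplus$ show that $z_r^t$ is close to $\bar z_r^t$. Proposition 2(a) gives the claim at $t+1$. Its constants do not depend on $\rho$, because the joint law of the noise and $\bar z_r^t$ does not.

The colors of the links have empirical law close to $\Omega$. Letting $\rho\to0$ identifies the joint law of the real messages, and bounded convergence takes care of the average over $\kappa$. Since the original sequence of constituents was arbitrary, we have proved the following theorem.

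**Theorem 1:** Fix $K,\lambda,W_0,\kappa_0$, and $t$. Let $L^t$ be the empirical law of the $N$ vectors $x_i\,(e^t_{0,i},\dots,e^t_{K,i})$ produced by the softened turbo decoder. Then, uniformly over all constituents,
$$E\,d\big(L^t,\ \nu_0\otimes\nu_1^t\otimes\dots\otimes\nu_K^t\big)\longrightarrow0\qquad(N\to\infty).$$

## VI. MPM Decoding as an Equilibrium

We now start from the true posterior and remove its links in batches, replacing each link by the messages it carries. We shall show that the marginals survive this operation.

### A. Soft Links

Put $\bar K=K+1$. Give socket $\pi_r(i)$ the bit $A_{r,i}x_i$, where the $A_{r,i}$ are independent uniform signs known to the receiver. By linearity and symmetry, this is an equivalent system. The vector $X$ of all $\bar KN$ socket bits is now uniform. With $Y=(y_0,\dots,y_K)$, the pair $\omega=(X,Y)$ is independent of $(\pi,x)$. The link signs $A_{r,i}=x_iX_{r,\pi_r(i)}$ are a further observation of $X$.

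Fix small $\delta,\beta>0$, and let $\tau\in(\delta/2\bar K,\delta/\bar K)$. Put $T_{r,i}=\sigma_{r,i}A_{r,i}$, where the signs $\sigma_{r,i}$ are independently $-1$ with probability $\beta$. Let $O_{\rm soft}(\tau)$ consist of $Y,\pi,T$, and pins of density $\tau$ on the sockets. Denote its bitwise entropy by $h_{\rm soft}(\tau)$ and its posterior mean by $\eta_{\rm soft}$. By (4),

$$h_{\rm soft}(\tau)\le h_{MPM}+H_2(\beta)/\tau.\tag{9}$$

Define

$$\Delta_N(\delta)=h_{MPM}-h(\text{received data},P_\delta),\tag{10}$$

where these pins reveal bits of $x$. Both the received data and $O_{\rm soft}(\tau)$ can be generated from the pinned data in (10). After multiplication by the signs $A$, (5) therefore shows that $\eta_{\rm soft}$ and $\eta_{MPM}$ differ, in mean square per socket, by at most

$$8\Delta_N(\delta)+8H_2(\beta)/\tau.\tag{11}$$

Consider next one link whose bits $X_r$ are independent with means $a_r$. Let $F(a)=I(X;T)$, a continuous function. With $\vartheta=1-2\beta$, the posterior mean of $X_r$ is $a_r\oplus m_r$, where

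$$m_r(a,T)=\vartheta T_r\bigoplus_{s\ne r}(\vartheta T_sa_s).\tag{12}$$

For laws $\alpha=(\alpha_0,\dots,\alpha_K)$, let $F(\alpha)$ be the average of $F(a)$ over independent $a_r\sim\alpha_r$. Let $\Gamma_r(\alpha)$ be the channel that takes $X_r$, draws the rest of the link in this way, and outputs $m_r$. It is a BMS channel with soft output $m_r$. By the chain rule, it gives information $F(a_r,\alpha_{-r})-F(1,\alpha_{-r})$ about a bit of mean $a_r$.

Suppose the true means have laws $\alpha'$. Replacing the link by the channels $\Gamma_r(\alpha)$ then raises the entropy by

$$\Psi(\alpha';\alpha)=F(\alpha')-\sum_r\big[F(\alpha'_r,\alpha_{-r})-F(1,\alpha_{-r})\big].$$

The function $\Psi$ is uniformly continuous with respect to $d$.

*Lemma 4:* If for each $r$ there are $a'_r\sim\alpha'_r$ and $a_r\sim\alpha_r$ with $E[a_r|a'_r]=a'_r$, then $\Psi(\alpha';\alpha)\le\Psi(\alpha;\alpha)$.

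*Proof:* Take these pairs independent over $r$, and give $X_r$ conditional mean $a_r$. The $a_r$ are independent given $a'$, so
$$F(\alpha')-F(\alpha)=I(a;T|a')\le\sum_rI(a_r;T|a',a_{-r})=\sum_r\big[F(\alpha'_r,\alpha_{-r})-F(\alpha)\big].\qquad∎$$

### B. Removal of the Links

Choose $\gamma\in(0,\tau)$ and integers $q,M$. Define $\tau^\pm$ by $1-\tau=(1-\tau^-)(1-\gamma)$ and $1-\tau^+=(1-\tau)(1-\gamma)$. Each socket has a three-valued mark, specifying whether it is pinned at level $\tau^-$, only at level $\tau$, or not at all. A pin reveals the mark as well as the bit.

Divide the links into $M$ batches of size $n=\lfloor(1-1/q)N/M\rfloor$ and a *reservoir* of size $R=N-Mn$. We write $o_*(1)$ for a quantity that vanishes when $N$, then $M$, then $q$ tend to infinity, uniformly over the batches. The parameters $\delta,\beta,\tau,\gamma$ stay fixed in this limit.

We construct stages $k=0,\dots,M$ on one probability space. Stage $k$ has random laws $\alpha^1,\dots,\alpha^k$ taking values in a finite set that depends only on $q$ and $K$. The observation $O_k(u,\tau')$, for $0\le u\le R$ and $\tau'\in\{\tau^-,\tau\}$, contains:

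- $Y$, the laws $\alpha^1,\dots,\alpha^k$, and the pins at level $\tau'$;
- the sockets and bits of the first $u$ reservoir links;
- the sockets and signs $T$ of each link in the batches after $k$;
- for each socket $j$ of constituent $r$ in a batch $l\le k$, the label $l$ and an output $Z_j$ of $\Gamma_r(\alpha^l)$.

The following invariant will be maintained. *Given $(\omega,\alpha^1,\dots,\alpha^k)$, the interleavers, the variables $x_i,\sigma_{r,i}$ of the remaining links, the marks, and the noises $X_jZ_j$ (indexed by link and constituent) are independent with their prescribed laws.* Stage $0$ uses the original variables.

Write $H_k(u,\tau')=H(X|O_k(u,\tau'))$ and

$$\Lambda_k^+=\max_u\Big\{H_k(u,\tau)-\tfrac{8\bar K}{R}\big(u-\tfrac{3R}4\big)^2\Big\},\qquad
\Lambda_k^-=\max_u\Big\{H_k(u,\tau^-)-\tfrac{8\bar K}{R}\big(u-\tfrac R4\big)^2\Big\}.$$

As in the sup-convolution of viscosity theory, the penalty selects points of small curvature. Since $H_k$ is $\bar K\ln2$-Lipschitz in $u$, the maximizers lie within $R/8$ of the respective centers. Let $u^+$ maximize $\Lambda^+_{k-1}$. Step $k$ has three parts.

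*1) Cutting.* Let $B=\bigcup_rB_r$ be the sockets of batch $k$. Obtain $O^c(u,\tau')$ from $O_{k-1}(u,\tau')$ by deleting the links of this batch and retaining only the set $B$. For $j\in B$, let $a_j=E[X_j|O^c(u^+,\tau)]$, and round it to a multiple $\bar a_j$ of $1/q$. Let $\alpha_r^k$ be the empirical law of $\bar a_j$ on $B_r$, with its masses rounded to multiples of $q^{-2}$ that sum to one.

Appendix II shows that the total correlation

$$\mathrm{TC}(u,\tau')=\sum_{j\in B}H(X_j|O^c(u,\tau'))-H(X_B|O^c(u,\tau'))$$

is $o_*(1)n$ at $(u^+,\tau)$.

*2) Replacing.* Compute the messages (12) from $\bar a$ and the actual links of the batch. Appendix III couples them to exact independent outputs $Z_j$ of the channels $\Gamma_r(\alpha^k)$. The two differ on an expected fraction $o_*(1)$ of $B$, and the list of differences has entropy $o_*(1)n$.

*3) Restoring independence.* Redraw uniformly the assignment of each $B_r$ to the links of the batch. This assignment is no longer observed. Let $\Xi$ collect the variables of the invariant, other than the new noises.

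Given $(\omega,\alpha^1,\dots,\alpha^{k-1})$, the vector $\Xi$ has its product law, and $\alpha^k$ carries $O_q(1)$ information about it. By Lemma 2, we can change $O(\sqrt N)$ coordinates in expectation to make $\Xi$ conditionally independent of $\alpha^k$. The new noises are kept. This restores the invariant. The observations before and after the change determine each other up to entropy $O(\sqrt N\ln N)$.

### C. Comparison of Entropies

Let $u^-$ maximize $\Lambda_k^-$, so that $u^-<u^+$. Appendix II also gives $\mathrm{TC}(u^-,\tau^-)=o_*(1)n$.

Let $O'$ be $O^c$ at either $(u^+,\tau)$ or $(u^-,\tau^-)$, together with $\alpha^k$. Adding $\alpha^k$ changes the entropy of $X$, and increases the total correlation, by at most $O_q(1)$. Let $\alpha'_r$ be the empirical law of $a'_j=E[X_j|O']$ on $B_r$.

Let $P^\otimes$ denote the model in which the bits of $B$ are independent with means $a'_j$. Given $O'$, the links of the batch carry information

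$$\sum_iE\ln\frac{P(T_i|X)}{P^\otimes(T_i)}-E\,D[P_T;P_T^\otimes].$$

The last term is at most the total correlation, by data processing. The logarithms are bounded because $\beta>0$. The divergences of the bits of the individual links from their product laws sum to at most the total correlation. By Pinsker's inequality and uniformity of the matching, the information is $nEF(\alpha')+o_*(1)n$.

Likewise, the information in $Z_B$ differs from the sum of the informations in the single $Z_j$ by at most the total correlation. At both points, therefore,

$$H_k-H_{k-1}=nE\Psi(\alpha';\alpha^k)+o_*(1)n.$$

At $(u^+,\tau)$, the laws $\alpha'$ are within $O(1/q)$ of $\alpha^k$. At $(u^-,\tau^-)$ we have $a'_j=E[a_j|O']$. Given $O'$, the law of $a_J$ for $J$ uniform in $B_r$ is within $O(1/q)$ of $\alpha_r^k$. Lemma 4 then gives $\Psi(\alpha';\alpha^k)\le\Psi(\alpha^k;\alpha^k)+o_*(1)$. By the choice of $u^\pm$,

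$$\Lambda_k^--\Lambda_k^+\le\Lambda_{k-1}^--\Lambda_{k-1}^++o_*(1)n.$$

Sum over the steps. The reservoir affects entropies by only $O(N/q)$, so
$$H_k(0,\tau^-)-H_k(0,\tau)\le H(X|O_{\rm soft}(\tau^-))-H(X|O_{\rm soft}(\tau))+o_*(1)N.$$
With $O_k=O_k(0,\tau)$, (3) yields

$$h(O_k)\le h_{\rm soft}(\tau^-)+o_*(1).\tag{13}$$

For the opposite direction, let $O^*$ consist of $O_{\rm soft}(\tau)$ and all the $O_k(R,\tau)$. Each stage is computed from the previous one up to corrections of entropy $o_*(1)n$. Thus $I(X;O^*|O_{\rm soft}(\tau))=o_*(1)N$, and (4) gives

$$h(O^*)\ge h_{\rm soft}(\tau^+)-o_*(1).\tag{14}$$

### D. Equilibrium

For a value $\alpha=(\alpha^1,\dots,\alpha^M)$, identify channels with their symmetric laws and put

$$\mu_r^\alpha=\tau\delta_1+(1-\tau)\Big[\frac1q\delta_0+\frac{1-1/q}{M}\sum_k\Gamma_r(\alpha^k)\Big].\tag{15}$$

View the bracket as part of the linear observation of constituent $r$, and the pins as the inputs of Section IV-A. There are only countably many choices of $(q,M,\alpha,r)$. Given a sequence of constituents, we can therefore pass to a subsequence and fix $\tau$ so that all these observations are regular at $\tau$, and so that $h_{\rm soft}$ converges to a function continuous at $\tau$.

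Write $\approx$ when the mean difference at a uniform socket vanishes in the limit defining $o_*(1)$, followed by $\gamma\to0$. Put $\eta^*=E[X|O^*]$. By (5), (13), and (14), uniformly in $k$,

$$E[X|O_k]\approx\eta^*\approx\eta_{\rm soft}.\tag{16}$$

We express $\eta^*$ in two further ways.

*1) Through the removed links.* For a socket processed at step $k$, let $b_j$ be $\bar a_j\oplus{}$(its computed message). Set $b_j=0$ at sockets not processed exactly once, which form a fraction $o_*(1)$.

By the chain rule, the mean divergence between the true posterior of $X_B$ given the links and the posterior under $P^\otimes$ is at most $\mathrm{TC}(u^+,\tau)$. The latter posterior is a product over links. So $b_j$ is within $o_*(1)$ of $E[X_j|O_{k-1}(u^+,\tau)]$ on average over $B$. Its mean square error on $B$ is thus at most that of $E[X|O_{k-1}]$, plus $o_*(1)$.

By exchangeability, the error of $E[X|O_{k-1}]$ on $B$ equals its average error on batches $k,\dots,M$. Fix $\epsilon'>0$ and let $k\le(1-\epsilon')M$. By (16), this average is asymptotically the error of $\eta_{\rm soft}$ on the same sockets. Up to $O(\sqrt N)$ changes, these are the sockets of a fixed set of original links, on which $\eta_{\rm soft}$ has its overall mean square error.

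Letting $\epsilon'\to0$, the error of $b$ is asymptotically no larger than that of $\eta^*$. Since $b$ is a function of $O^*$, orthogonality of conditional expectation gives

$$\eta^*_j\approx b_j\approx\bar a_j\oplus Z_j.\tag{17}$$

*2) Through the constituent decoders.* In the last stage, change $O(\sqrt N)$ batch labels in expectation, redrawing the corresponding $Z_j$, so that the labels become i.i.d. with the weights in (15). Set $Z_j=0$ on the reservoir. Let $z_j=X_j$ on pinned sockets and $z_j=Z_j$ elsewhere.

Let $Q^\alpha$ be the model in which $\omega$ has its original law and constituent $r$ has i.i.d. inputs of law $\mu_r^\alpha$. By the invariant, the law of $(\omega,z)$ restricted to the event that $\alpha$ is selected is at most $Q^\alpha$. There are finitely many $\alpha$ for given $q,M$. Events of vanishing probability under every $Q^\alpha$ therefore have vanishing probability in our construction.

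Since $|Z_j|\le\vartheta$, the posterior given $O_M$ is at most
$$e^{o(N)}\prod_rp_r(\cdot\,;z_r)\cdot\Pr(\alpha|X,Y)/w$$
with high probability. Here $w$ is the normalizing constant caused by the factor $\Pr(\alpha|X,Y)$, that is, the conditional probability of selecting $\alpha$ given the other data when the channels are held fixed at $\alpha$. Hence $\Pr(w<1/N)=O(1/N)$. Proposition 1, applied to each constituent, and (16) give

$$e_r(z_r)\oplus z_r=\eta_r(z_r)\approx E[X|O_M]\approx\eta^*.\tag{18}$$

The map $u\mapsto u\oplus Z_j$ has a Lipschitz inverse. Comparing (17) and (18), we obtain

$$e_r(z_r)_j\approx\bar a_j\quad\text{on unpinned sockets.}\tag{19}$$

A link has a pinned socket with probability at most $\delta$, and has $T\ne A$ with probability at most $\bar K\beta$. On all but a fraction $o_*(1)$ of the other links, $z$ is given by (12) evaluated at $\bar a$. The variables $X_ja_j$ satisfy (6).

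Now remove the signs $A$, and use (19) and continuity of $\oplus$. Equation (1) holds, and $\bigoplus_se_s(z_s)$ equals $\eta_{\rm soft}$, up to mean errors that vanish with $\delta$ and $\beta$. The inputs $\pm1$ may be moved slightly into $(-1,1)$, since the true word has positive weight. Choose $\delta\le\epsilon$ small, then $\beta$ small, and apply (11). Every sequence of constituents has a subsequence on which this argument applies, so we have the following result.

**Theorem 2:** For every $K,\lambda$, and $\epsilon>0$, all sufficiently large $N$, and all constituents,

$$E\inf_{z_1,\dots,z_K\in(-1,1)^N}\frac1N\bigg\{\sum_{r=1}^K\Big\|z_r-\bigoplus_{s\ne r}e_s(z_s)\Big\|^2+\Big\|\bigoplus_se_s(z_s)-\eta_{MPM}\Big\|^2\bigg\}\le8\Delta_N(\epsilon)+\epsilon.$$

This theorem concerns the ordinary equations (1), without softening. The term $\Delta_N(\epsilon)$ measures the effect of revealing a small fraction of the bits, and it is small at most noise levels.

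For example, let $W_0$ be the binary symmetric channel with crossover probability $\sigma$. The derivative in $\sigma$ of the conditional entropy of $x$ is
$$NH_2'(\sigma)-\sum_iE\big[2e_i\tanh^{-1}((1-2\sigma)e_i)\big],$$
where $e_i$ is the exact posterior mean with $y_{0,i}$ omitted. The function in brackets is strongly convex, and the pins change the entropy by at most $\epsilon N$. As in step 1 of Proposition 1, the integral of $\Delta_N(\epsilon)$ over any compact interval in $(0,1/2)$ tends to zero with $\epsilon$, uniformly in $N$ and in the constituents.

## VII. Analysis of Decoding Errors

Call symmetric laws $(\mu_1,\dots,\mu_K)$ an *$\epsilon$-fixed point* if
$$d\Big(\mu_r,\bigoplus_{s\ne r}\Phi_s\mu_s\Big)\le\epsilon,\qquad r=1,\dots,K.$$
Its *entropy* is $h(\bigoplus_s\Phi_s\mu_s)$. Let $h_N^-(\epsilon)$ and $h_N^+(\epsilon)$ be the infimum and supremum of these entropies. They are determined by the transfer maps of the separate constituents.

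### A. Entropy of MPM Decoding

We use the construction of Section VI. Under $Q^\alpha$, the variable $X_je_r(z_r)_j$ is independent of the label and mark of socket $j$. By Proposition 2(b), its empirical law on the unpinned sockets of any batch is within $o(1)$ of $\Phi_r\mu_r^\alpha$.

Let $\hat\alpha_r^k$ be the symmetric law of $Xa$, where $a\sim\alpha_r^k$ and $X$ has mean $a$. By Appendix III, it approximates the empirical law of $X_j\bar a_j$ on $B_r$. By (19), the mean of $d(\hat\alpha_r^k,\Phi_r\mu_r^\alpha)$ over $k$ and $\alpha$ is asymptotically $O(\delta)$.

By (12), $\Gamma_r(\alpha^k)$ tends uniformly to $\bigoplus_{s\ne r}\hat\alpha_s^k$ as $\beta\to0$. Substituting in (15), we see that $\mu^\alpha$ is an $\epsilon'$-fixed point with probability at least $1-\epsilon'$, for any prescribed $\epsilon'>0$, when $\delta$ and $\beta$ are small.

Proposition 2(b) also shows that $N^{-1}\sum_j\psi(\eta_r(z_r)_j)$ concentrates at $h(\mu_r^\alpha\oplus\Phi_r\mu_r^\alpha)$. For small $\epsilon'$, this is close to the entropy of the approximate fixed point. By (16) and (18), its average over $r$ and $\alpha$ is asymptotically $h_{\rm soft}(\tau)$. Together with (9), this proves that for large $N$,

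$$h_{MPM}\ge h_N^-(\epsilon)-\epsilon/4.\tag{20}$$

### B. Entropy of Turbo Decoding

The laws $\mu_r^t$ improve with $t$. Consecutive ones can thus be coupled with mean square distance equal to the increase in their second moments. Hence some $t'<t$ satisfies $d(\mu_r^{t'},\mu_r^{t'+1})\le\sqrt{K/t}$ for all $r$.

Softening moves a law by at most $5\kappa$. If $5\kappa_0+\sqrt{K/t}\le\epsilon$, then $\mu^{t'}$ is an $\epsilon$-fixed point, and monotonicity gives

$$h(\nu^t)\le h_N^+(\epsilon),\qquad\text{where }\nu^t=\bigoplus_s\nu_s^t.\tag{21}$$

Let $\hat p$ be the product distribution with mean $(1-b)\hat\eta^t$, where $0<b<1$. Let $\Pi q$ be the product of the marginals of $q$. The decoder uses only the received data and independent randomness, so

$$-N^{-1}E\ln\hat p(x)=h_{MPM}+N^{-1}E\,D[\Pi q;\hat p].$$

By Theorem 1, continuity of $\oplus$, and the inequality $1+(1-b)u\ge(1-b)(1+u)$, the left side is at most $Eh(\nu^t)-\ln(1-b)+o(1)$. Apply Pinsker's inequality to each bit, use (20) and (21), and take $b$ small. This gives the final theorem.

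**Theorem 3:** Fix $K,\lambda,W_0$, and $\epsilon>0$, and fix $\kappa_0$ and $t$ with $5\kappa_0+\sqrt{K/t}\le\epsilon$. For all sufficiently large $N$ and all constituents, the softened turbo decoder satisfies

$$\frac1NE\|\hat\eta^t-\eta_{MPM}\|^2\le2\big(h_N^+(\epsilon)-h_N^-(\epsilon)\big)+\epsilon.$$

In particular, suppose that $\limsup_N[h_N^+(\epsilon)-h_N^-(\epsilon)]\to0$ as $\epsilon\to0$. Then the decoder computes the posterior marginals to any prescribed mean square accuracy in a number of iterations independent of $N$.

By compactness, the last hypothesis holds whenever the maps $\Phi_r$ converge uniformly to continuous maps whose density evolution has a unique fixed point.

## VIII. Discussion and Conclusion

In the picture of [4], turbo decoding is exact when the true posterior lies on the equimarginal submanifold through an equilibrium. Theorem 2 shows that a random interleaver makes this asymptotically true away from phase transitions, whatever the constituents are. Theorem 1 gives the trajectory of the decoder. Theorem 3 shows that a nonvanishing average error can remain only if density evolution has approximate fixed points of different entropies. Cycles inside the constituents play no role, and no interaction is assumed weak.

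The results have limits. They concern averages over bits and a fixed number of iterations, so they do not describe error floors, and they give no rate in $N$. Theorems 1 and 3 are proved for the softened decoder, and we do not know whether softening can be omitted for all dense constituents. When there are several fixed points, our argument does not say which one describes the posterior. Finally, each constituent m-projection is assumed to be computed exactly, and its cost depends on the constituent.

## Appendix I: Concentration of the Information Density

We prove Lemma 3. Write $\imath(\cdot|\cdot)=-\ln\Pr(\cdot|\cdot)$. Flip the sign of each soft output independently with probability $b$. Let $O^\circ$ be the result, and let $\varphi$ be the pattern of flips.

The soft bits $u_l$ of $O^\circ$ satisfy $|u_l|\le1-2b$. Substituting $x'\to xx'$ in the normalizing sum gives
$$\imath(x|O^\circ)=\ln\sum_{x'}\prod_l\frac{1+w_l\chi_l(x')}{1+w_l},\qquad w_l=u_l\chi_l(x).$$
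The $w_l$ are independent, and each changes this expression by at most $2\ln(1/b)$. It is exponentially concentrated by McDiarmid's inequality [21].

Next,
$$\imath(x|O)=\imath(x|O^\circ,\varphi)=\imath(x|O^\circ)+\imath(\varphi|x,O^\circ)-\imath(\varphi|O^\circ).$$
For any conditioning variable $V$, we have $\imath(\varphi|V)\ge0$ and $E\exp(\imath(\varphi|V)-\imath(\varphi))\le1$. Also $\imath(\varphi)\le2\lambda NH_2(b)$ except with exponentially small probability. Each of the last two terms therefore lies in $[0,3\lambda NH_2(b)]$ except with exponentially small probability, and its mean lies in the same interval. Choosing $b$ small proves the lemma.

## Appendix II: Total Correlation of a Batch

Fix $\tau'$. Put $H^c(u)=H(X|O^c(u,\tau'))$ and $\mathsf d(u)=H^c(u-1)-H^c(u)\in[0,\bar K]$.

In each constituent, the sockets of the batch and of the unrevealed reservoir are exchangeable. Knowing which of them belong to $B$ gives no information about $X$. It follows that $\mathsf d$ is nonincreasing and that
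$$H(X_B|O^c(u,\tau'))=H^c(u)-H^c(u+n)\ge n\,\mathsf d(u+n).$$

Expand $\mathsf d(u)$ by the chain rule over the $\bar K$ sockets of reservoir link $u$. In the $r$th term, exchange that socket with a uniform socket of $B_r$, and then condition on the whole of link $u$. This gives $\sum_{j\in B}H(X_j|O^c(u,\tau'))\le n\,\mathsf d(u)$. Hence
$$\mathrm{TC}(u,\tau')\le n\,[\mathsf d(u)-\mathsf d(u+n)].$$

Let $w=\lceil\sqrt{nR}\rceil$, so that $n\le w\le R/8$ for large $M$. Monotonicity of $\mathsf d$ gives
$$w\,[\mathsf d(u)-\mathsf d(u+n)]\le H^c(u-w)-2H^c(u)+H^c(u+w)+\bar Kn.$$
Both $H_{k-1}$ and $H_k$ are within $\bar Kn+o(N)$ of $H^c$. By maximality, the second difference of $H_{k-1}(\cdot,\tau)$ at $u^+$, and that of $H_k(\cdot,\tau^-)$ at $u^-$, are at most $16\bar Kw^2/R$. At both points,
$$\mathrm{TC}=O\big(n(w/R+n/w)\big)=O\big(n\sqrt{q/M}\big).$$
The bound at $u^+$ uses only stage $k-1$.

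## Appendix III: Coupling of the Messages

Give socket $j\in B$ the color $(\bar a_j,X_j)$. By Lemma 2 and Appendix II, $X_B$ can be coupled to conditionally independent bits of means $a_j$, with an expected fraction $O((q/M)^{1/4})$ of disagreements. The empirical law of the colors on $B_r$ is thus close to the law of $(a,X)$, where $a\sim\alpha_r^k$ and $X$ has mean $a$. The mean total variation distance is
$$\epsilon_1=O\big(1/q+(q/M)^{1/4}\big)+o(1).$$

Condition on $\omega$, the earlier laws, and all variables of stage $k-1$ except the matching within $B$ and the variables $x_i,\sigma_{r,i}$ of the batch. Attach to each socket a record, consisting of the colors of all the sockets of its link and the signs $T$.

In the *real* array, the records come from the uniform matching. In the *ideal* array, each socket independently draws partners and signs as in $\Gamma_r(\alpha^k)$. By the law of large numbers, the two empirical laws of records on $B_r$ are at mean distance $O(\epsilon_1)+o(1)$.

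The law of each array is invariant under permutations of sockets of equal color, performed separately within each $B_r$. Draw the two arrays, and permute the ideal one to agree with the real one as far as possible. Then apply a common uniform permutation of this kind to both. Both laws are preserved, and the arrays disagree on a mean fraction $O(\epsilon_1)+o(1)$ of $B$.

Applying (12) to the ideal records gives $Z$. A message has $q^{O(1)}$ possible values, so the list of corrections has entropy $O(n\epsilon_1\ln(q/\epsilon_1))+o(n)=o_*(1)n$.
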